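# Stability Is Necessary for $k$-Folds Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability of the learning rule is the standard sufficient condition for the $k$-folds cross-validation (KFCV) estimate to concentrate around the actual risk. We prove the converse for every symmetric rule, bounded loss and distribution. Our main result concerns a single sample size $n$: if the error of KFCV is sub-Gaussian at scale $\varepsilon\ge n^{-1/2}$, then the $L_q$-stability coefficients for the removal of a whole fold are at most $Ck\varepsilon\log(e/\varepsilon)\sqrt q$ for all $q\ge2$. Neither the logarithm nor the factor $k$ can be dropped. When only the mean squared error is controlled, we determine the largest possible instability up to universal constants, for every number of folds. Finally, if the number of folds is nondecreasing in $n$ and their size tends to infinity, KFCV is consistent if and only if the rule is stable, and hence only if a single hold-out estimate is consistent. This equivalence fails for every fixed fold size, including leave-one-out.

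## 1 Introduction

$k$-Folds cross-validation [Stone, 1974, Geisser, 1975] evaluates $k$ hypotheses, each trained without one fold of the data. It reports their average error as the risk of another hypothesis, the one trained on all the data. The usual justification is stability: if removing a fold barely changes the risk, each of the $k$ hypotheses can stand in for the final one. However, an average can be accurate when none of its terms is. In this paper we ask whether KFCV can succeed in this way for an unstable rule.

Sufficiency has been studied extensively. Rogers and Wagner [1978] and Devroye and Wagner [1979] bounded the mean squared error of the deleted (leave-one-out) estimate by stability arguments. Bousquet and Elisseeff [2002] obtained exponential bounds under uniform stability. Bounds of this kind were sharpened by Feldman and Vondrák [2019], Bousquet et al. [2020], and Nguyen-Cung and Nguyen [2026]. Distribution-dependent versions were developed by Celisse and Guedj [2016] and Yuan and Li [2023]. Our starting point is the work of Abou-Moustafa and Szepesvári [2017], who introduced the coefficients $\beta_q(n,m)$ for the removal of a fold of size $m$ and proposed that their growth in $q$ governs the tails of KFCV. They concluded that a rule must tolerate the removal of a whole fold for KFCV to be reliable, and on this ground they questioned the habit of fixing $k=5$ or $k=10$. That conclusion asserts necessity, which an upper bound on the error cannot establish.

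Much less is known in this direction. Stability characterizes learnability [Shalev-Shwartz et al., 2010], but that result concerns the existence of a good rule and says nothing about the accuracy of KFCV for a given one. Recent lower bounds concern specially constructed rules [Dewasurendra, 2026] or worst-case distributions [Nachum et al., 2026]. Kearns and Ron [1999] stated a necessity result for the deleted estimate, which Nachum et al. [2025] report to be erroneous. The latter work is the closest to ours. It shows, assuming that the risk has small variance, that the *average* of the $k$ fold risks must be close to the actual risk. It leaves open when stability under the removal of one fold is necessary, that is, when the individual deviations cannot cancel in this average.

We answer this question for symmetric rules and bounded losses, with no further assumption on the rule or the distribution. Theorem 2 shows that a sub-Gaussian tail bound for KFCV at one sample size implies a bound of order $\sqrt q$ on all the coefficients $\beta_q(n,m)$. For fixed $k$, the two properties are equivalent up to one logarithmic factor, and this factor is unavoidable. Theorem 3 gives the optimal converse under a mean squared error bound. It identifies two thresholds: an error $o(k^{-1/2})$ forces stability, and an error $o(k^{-3/2})$ forces the actual risk to be nearly deterministic. Theorem 4 characterizes consistency, and shows that the deleted estimate can be accurate without stability.

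The proofs start from one observation. Exchanging examples between two folds changes neither the final hypothesis nor the other $k-2$ terms of the estimate. An accurate estimate therefore makes the risk nearly additive in the training examples, and a bounded symmetric function can be nearly additive only if it is nearly constant. Exchange identities of this type appear in linearity and direct sum testing [Blum et al., 1993, Dinur and Golubev, 2019]. To obtain tail bounds from them, we combine changes of measure with the doubling argument that bounds first differences by second differences in approximation theory [Marchaud, 1927, Zygmund, 1945].

## 2 Setup and Notations

Fix an instance space $\mathcal X$, a hypothesis space $\mathcal H$ and a loss $\ell:\mathcal H\times\mathcal X\to[0,1]$. The sample $\mathcal S_n=(X_1,\dots,X_n)$ consists of independent random variables (RVs) with law $\mathscr P$. The risk of $h$ is $R(h,\mathscr P)=\mathbb E\,\ell(h,X_1)$, and $\widehat R(h,\mathcal F)$ is its average loss on a sequence $\mathcal F$. A learning rule is a map $\mathtt A:\cup_s\mathcal X^s\to\mathcal H$. Unless stated otherwise, rules are *symmetric*: permuting the input does not change the output. All functions are assumed measurable. We write $[m]=\{1,\dots,m\}$, and $C,c$ denote positive universal constants whose values may change.

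### 2.1 Risk Estimators

Let $n=km$ with $k\ge2$, and split $\mathcal S_n$ into consecutive folds $\mathcal F_1,\dots,\mathcal F_k$ of size $m$. Let $\mathcal S_n^{-\mathcal F_j}$ be the sample without its $j$th fold, and put

$$L=R(\mathtt A(\mathcal S_n),\mathscr P),\qquad L_j=R(\mathtt A(\mathcal S_n^{-\mathcal F_j}),\mathscr P),\qquad H_j=\widehat R(\mathtt A(\mathcal S_n^{-\mathcal F_j}),\mathcal F_j).$$

Thus $L$ is the actual risk and $H_j$ is a hold-out estimate. The KFCV estimate is $\widehat R_{\rm CV}=\frac1k\sum_jH_j$. We also write $\bar L=\frac1k\sum_jL_j$.

### 2.2 Measuring the Error

For a real RV $Z$, not necessarily centered, let $\mathbb V[Z]$ be its variance and set

$$\|Z\|_q=(\mathbb E|Z|^q)^{1/q},\qquad \|Z\|_\psi=\sup_{q\ge2}\|Z\|_q/\sqrt q .$$

We use the standard correspondence between $\|\cdot\|_\psi$ and sub-Gaussian tails [Boucheron et al., 2013]. If $\|Z\|_\psi\le\varepsilon$, then $\mathbb E\exp(Z^2/(4e\varepsilon^2))\le2$. If $\mathbb P[|Z|>\varepsilon\sqrt t]\le4e^{-t}$ for all $t\ge1$, then $\|Z\|_\psi\le C\varepsilon$.

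The error of KFCV is measured by

$$\Delta_q=\|\widehat R_{\rm CV}-L\|_q,\qquad \Delta_\psi=\|\widehat R_{\rm CV}-L\|_\psi .$$

Since the error is at most one, a sub-gamma deviation bound of the form $b+\sqrt{vt}+wt$ also gives $\Delta_\psi\le C(b+\sqrt v+\sqrt w)$. We consider accuracies $\varepsilon\ge n^{-1/2}$, the order of the sampling error for a fixed hypothesis. In this range $m^{-1/2}\le\sqrt k\,\varepsilon$.

## 3 Stability of Learning Rules

**Definition 1** ($L_q$-stability coefficient; Abou-Moustafa and Szepesvári [2017])**.** *Let $\mathcal F'\sim\mathscr P^m$ be independent of $\mathcal S_n$. Then*

$$\beta_q(n,m)=\big\|\widehat R(\mathtt A(\mathcal S_n),\mathcal F')-\widehat R(\mathtt A(\mathcal S_n^{-\mathcal F_1}),\mathcal F')\big\|_q .$$

We usually omit $(n,m)$, and we write $\beta_\psi=\sup_{q\ge2}\beta_q/\sqrt q$. For large folds, the sufficiency of stability is elementary.

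**Proposition 1.** *We have $\|H_j-L_j\|_2\le1/(2\sqrt m)$ and $\|H_j-L_j\|_\psi\le C/\sqrt m$. For $q\ge2$,*

$$\|L-L_1\|_q\le\beta_q\le\|L-L_1\|_q+C\sqrt{q/m},\tag{1}$$

$$\Delta_q\le\|H_1-L\|_q\le\beta_q+C\sqrt{q/m}.\tag{2}$$

*Proof.* Given the training data, each empirical risk is an average of $m$ independent variables in $[0,1]$. The variance bound for such an average and Hoeffding's inequality give the first two claims and the right side of (1). Jensen's inequality gives the left side of (1). The RVs $H_j-L$ are identically distributed, so the triangle inequality gives (2). □

Our aim is to reverse (2). Both of our standing assumptions are needed for this. To see why, let hypotheses be numbers and let $\ell(h,x)=h$, so that the risk of $h$ is $h$.

**Without boundedness:** Let the instances be nonnegative numbers and let $\mathtt A$ return their mean. Then $\widehat R_{\rm CV}=L$ exactly, while rescaling the instances makes $\beta_2$ arbitrarily large.

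**Without symmetry:** Let the instances be fair bits. On $n-m$ examples, let $\mathtt A$ return the first one. On $n$ examples, let it return the average of the $k$ fold hypotheses, in the spirit of Blum et al. [1999]. Again $\widehat R_{\rm CV}=L$, but $L-L_1=(1-1/k)(X_1-X_{m+1})$ is of constant order.

In both examples the deviations of the folds cancel exactly. The next section provides the tools that exclude such cancellation.

## 4 Main Tools

### 4.1 An Exponential Inequality for Nearly Additive Functions

Let $f:\mathcal X^m\to[0,1]$. For $x,y\in\mathcal X^m$ and $T\subseteq[m]$, let $x^T,y^T$ be the sequences obtained by exchanging $x_i$ and $y_i$ for all $i\in T$. Define the *exchange defect*

$$D_T(x,y)=f(x)+f(y)-f(x^T)-f(y^T).$$

It vanishes when $f$ is a sum of functions of single coordinates. Unlike the differences in the Efron-Stein inequality, it is therefore blind to the linear part of $f$. For bounded symmetric functions it nevertheless controls all of the fluctuation.

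Fix an integer $1\le M\le m$, and partition $[m]$ into $M$ blocks whose sizes differ by at most one. Let $T$ be the random set that includes each block independently with probability $1/2$.

**Theorem 1.** *Let $f:\mathcal X^m\to[0,1]$ be symmetric, and let $X,Y\sim\mathscr P^m$ and $T$ be independent. Suppose that*

$$\mathbb E\exp\big(D_T(X,Y)^2/\delta^2\big)\le e^a$$

*for some $a\ge0$ and $\delta\ge M^{-1/2}$. Then, for every $t\ge1$,*

$$\mathbb P\Big[|f(X)-\mathbb Ef(X)|>C\delta\log(2M)\sqrt{a+t}\Big]\le2e^{-t}.$$

The proof is given in the Appendix. Its idea is as follows. A large deviation of $f$ yields a change of measure with small relative entropy that moves the mean of $f$. Exchanges allow us to replace this measure by a product measure, and then to double its displacement from $\mathscr P^m$ repeatedly. Each doubling nearly doubles the shift of the mean. Since the mean must remain in $[0,1]$, the original shift was small.

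### 4.2 A Mean-Square Counterpart

We recall the decomposition of Hoeffding [1948]. A square-integrable symmetric function of $s$ i.i.d. variables is an orthogonal sum $f=\sum_{B\subseteq[s]}f_B$. Here $f_B$ depends only on the variables in $B$, has mean zero in each of them, and is given by a symmetric kernel that depends only on $|B|$. Put $\sigma_d^2(f)=\sum_{|B|=d}\|f_B\|_2^2$, so that $\mathbb V[f]=\sum_{d\ge1}\sigma_d^2(f)$.

For $n\ge s$, let $U_nf$ be the average of $f$ over all subsamples of size $s$ from $\mathcal S_n$. It is the orthogonal projection of $f(X_1,\dots,X_s)$ on the symmetric functions of $\mathcal S_n$, and

$$\sigma_d^2(U_nf)=\pi_d(s,n)\,\sigma_d^2(f),\qquad \pi_d(s,n)=\binom sd\Big/\binom nd\le(s/n)^d.\tag{3}$$

The next lemma bounds the linear part of a bounded symmetric function in terms of its nonlinear part. It is related to the theorem of Friedgut et al. [2002], and more closely to its version for bounded functions on the discrete cube [Nayar, 2014].

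**Lemma 1.** *Let $f:\mathcal X^s\to[0,1]$ be symmetric and let $r\in[s]$. If $\sum_{d\ge2}\sigma_d^2(f)\le e^{-r}/4$, then $\sigma_1^2(f)\le66/r$.*

## 5 Converse Bounds for KFCV

By (1), it suffices to bound $L-L_1$. We use the decomposition

$$\|L-L_1\|_q\le{\rm I}+{\rm II}+{\rm III},\tag{4}$$

where

$${\rm I}=\|L-\widehat R_{\rm CV}\|_q,\qquad{\rm II}=\|\widehat R_{\rm CV}-\bar L\|_q,\qquad{\rm III}=\|\bar L-L_1\|_q .$$

### 5.1 Bounding Terms I, II, and III

Term I is $\Delta_q$, which is small by hypothesis. Term II is at most $C\sqrt{q/m}$ by Proposition 1. Term III is at most $\|L_1-L_2\|_q$, the disagreement between two folds. The following two lemmas bound this disagreement by the error of KFCV. Their proofs, and all other omitted proofs, are in the Appendix.

**Lemma 2.** *If $n^{-1/2}\le\varepsilon\le1/k$ and $\Delta_\psi\le\varepsilon$, then*

$$\|L_1-L_2\|_\psi\le Ck\varepsilon\log\frac e{k\varepsilon}.$$

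For the mean-square statements, define

$$\Lambda=\log\Big(e+\frac1{k^3\varepsilon^2}\Big).$$

**Lemma 3.** *If $n^{-1/2}\le\varepsilon<k^{-1/2}$ and $\Delta_2\le\varepsilon$, then*

$$\|L_1-L_2\|_2^2\le C\Big(\sqrt k\,\varepsilon+\frac1{k\Lambda}\Big),\qquad\mathbb V[L_1]\le\frac C\Lambda .$$

### 5.2 Main Results

**Theorem 2** (Exponential tails imply $L_q$-stability)**.** *Let $\mathtt A$ be symmetric, $n=km$, $k\ge2$, and $n^{-1/2}\le\varepsilon\le1/k$. If $\Delta_\psi\le\varepsilon$, then*

$$\beta_q(n,m)\le Ck\varepsilon\log\Big(\frac e{k\varepsilon}\Big)\sqrt q\qquad\text{for all }q\ge2,\tag{5}$$

*and*

$$\|L-\mathbb EL\|_\psi\le Ck^2\varepsilon\log\frac e{k\varepsilon}.\tag{6}$$

*For all such $n,k,\varepsilon$, there are a learning problem and a symmetric rule with $\Delta_\psi\le\varepsilon$ and $\beta_2\ge c\,\varepsilon\log(1/\varepsilon)$. If $\varepsilon\le k^{-3/2}$, there is also an example with $\Delta_\psi\le\varepsilon$ and $\beta_\psi\ge ck\varepsilon$.*

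For fixed $k$, inequalities (2) and (5) show that the stability coefficients determine the sub-Gaussian scale of the KFCV error, up to a logarithm and the sampling error. Moreover, (5) has the best possible order. For instance, if 10-folds cross-validation obeys a Hoeffding-type bound at some sample size $n$, then at that sample size $\beta_q(n,n/10)\le C\sqrt{q/n}\,\log n$ for all $q\ge2$.

Theorem 2 requires $k\le\sqrt n$. The next result has a weaker hypothesis and is optimal for every $k$.

**Theorem 3** (The optimal mean-square converse)**.** *Let $\mathtt A$ be symmetric, $n=km$, $k\ge2$, and $n^{-1/2}\le\varepsilon\le1$. If $\Delta_2\le\varepsilon$, then*

$$\beta_2^2(n,m)\le C\Big(\min\{1,\sqrt k\,\varepsilon\}+\frac1{k\Lambda}\Big),\qquad\mathbb V[L]\le\frac C\Lambda.\tag{7}$$

*For all such $n,k,\varepsilon$, each bound is attained, up to a universal constant, by some learning problem and symmetric rule with $\Delta_2\le\varepsilon$.*

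Thus accuracy $\varepsilon$ forces $\beta_2\to0$ exactly when $\sqrt k\,\varepsilon\to0$. It forces $\mathbb V[L]\to0$ exactly when $k^{3/2}\varepsilon\to0$. Read in the other direction, (7) is a lower bound on the number of folds that holds for each individual rule and distribution. If the variance of the actual risk is bounded away from zero, then accuracy $\varepsilon$ requires $k=\Omega(\varepsilon^{-2/3})$.

### 5.3 Consistency and Rates

The results so far use only one sample size. More can be said when KFCV is accurate at all large sample sizes. Fix $\mathtt A$ and $\mathscr P$. At sample size $n$, use $k_n\ge2$ folds of size $m_n=\lfloor n/k_n\rfloor$, and include any remaining examples in every training set. Proposition 1 still holds.

**Theorem 4.** *Let $\mathtt A$ be symmetric.*

*(a) Suppose that $k_n$ is nondecreasing and $m_n\to\infty$. Then*

$$\Delta_2\to0\quad\Longleftrightarrow\quad\beta_2(n,m_n)\to0\quad\Longleftrightarrow\quad\|H_1-L\|_2\to0 .$$

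*(b) Suppose that $k_n$ is constant. Let $0<a<1/2$, and let $*$ stand for $\psi$ or for some $q\in[2,\infty)$. Then $\Delta_*=O(n^{-a})$ if and only if $\beta_*=O(n^{-a})$, and in that case $\|L-\mathbb EL\|_*=O(n^{-a})$. The same holds with $o(1)$ in place of $O(n^{-a})$.*

*(c) For every fixed fold size $m$, there are a learning problem and a symmetric rule with $\Delta_\psi=O(n^{-1/2})$ and $\inf_n\|L-L_1\|_2>0$. In particular, $\beta_2(n,m)\not\to0$.*

All the RVs in (a) are bounded, so (a) is equally a statement about convergence in probability. Its proof shows that, when KFCV is consistent, the risk of the rule is close to that of its own subsample-averaged version. Averaging over subsamples is known to produce stability [Soloff et al., 2024], and we use a mean-square form of this fact.

## 6 Concluding Remarks and Outlook

Our results justify the concern of Abou-Moustafa and Szepesvári [2017] about using a fixed number of folds. For a symmetric rule and a bounded loss, 10-folds cross-validation is consistent only if the risk is insensitive to the removal of a tenth of the data. Averaging over folds can reduce the error of a hold-out estimate, as in Blum et al. [1999], but under the conditions of Theorem 4(a) it cannot make an inconsistent hold-out estimate consistent.

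The results also bear on what KFCV estimates. Bates et al. [2024] showed, for least squares in the linear model, that it is better viewed as an estimate of the expected risk than of the actual risk. Inequality (6) gives a general counterpart: with fixed $k$, KFCV concentrates around the actual risk only if that risk concentrates around its mean at nearly the same rate. If the expected risk converges as $n\to\infty$, Theorem 4 shows that KFCV with fixed $k$ is consistent exactly when $L$ converges in probability to a constant. In that case, consistency does not depend on which fixed $k$ is used.

Several questions remain. We have shown separately that the factor $k$ and the logarithm in (5) are necessary, but not that their product is necessary when $k$ grows. Theorem 4(c) shows that a characterization for the deleted estimate needs a different notion of stability. Finally, our bounds are a priori. Since disagreement between the $H_j$ is observable, Lemmas 2 and 3 suggest looking for a posteriori tests that detect when more folds are needed.

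## Appendix

### Proof of Theorem 1

For a law $\mu$ on some of the coordinates, let ${\rm KL}(\mu)$ be its relative entropy with respect to the corresponding power of $\mathscr P$. We use three standard facts [Boucheron et al., 2013]:

- The variational inequality: $\int Z\,d\mu\le{\rm KL}(\mu)+\log\mathbb Ee^Z$.
- Pinsker's inequality: the total variation distance of $\mu$ from the reference law is at most $\sqrt{{\rm KL}(\mu)/2}$.
- Superadditivity: the relative entropies of marginals of $\mu$ on disjoint sets of coordinates sum to at most ${\rm KL}(\mu)$.

Applying the first fact to $D_T^2/\delta^2$, followed by the Cauchy-Schwarz inequality, gives for all laws $\mu,\nu$ on $\mathcal X^m$

$$\Big|\mathbb E_T\iint D_T\,d\mu\,d\nu\Big|\le\delta\sqrt{a+{\rm KL}(\mu)+{\rm KL}(\nu)}.\tag{8}$$

Put $\eta=\delta\sqrt{a+3t}$. If $2t>M$, then $\eta\ge1$ and there is nothing to prove, so assume $2t\le M$. Let $Q$ be $\mathscr P^m$ conditioned on a permutation-invariant event of probability at least $e^{-t}$. Then $Q$ is exchangeable and ${\rm KL}(Q)\le t$. We will prove that

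$$\Big|\int f\,dQ-\mathbb Ef\Big|\le C\eta\log(2M).\tag{9}$$

This suffices. The two events $\{\pm(f-\mathbb Ef)>C\eta\log(2M)\}$ are permutation invariant, and (9) shows that neither can have probability at least $e^{-t}$.

**Step 1: Reduction to a product measure.** Let $Q_b$ be the marginal of $Q$ on block $b$. Take independent copies $T_1,\dots,T_r$ of $T$, where $r=\lceil3\log_2M\rceil$. Let $\mu_0=Q$, and let $\mu_i$ be the product of the marginals of $\mu_{i-1}$ on $T_i$ and on its complement. By superadditivity, ${\rm KL}(\mu_i)\le t$.

If $x,y$ are independent with law $\mu_{i-1}$, then both $x^{T_i}$ and $y^{T_i}$ have law $\mu_i$. Thus (8), applied conditionally on $T_1,\dots,T_{i-1}$, yields

$$\Big|\mathbb E\int f\,d\mu_{i-1}-\mathbb E\int f\,d\mu_i\Big|\le\eta/2 .$$

With probability at least $1-M^22^{-r}\ge1-1/M$, every pair of blocks is separated by some $T_i$. On that event $\mu_r=\bigotimes_bQ_b$. Since $1/M\le\delta\le\eta$, we obtain

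$$\Big|\int f\,dQ-\int f\,d\bigotimes_bQ_b\Big|\le(r/2+1)\eta.\tag{10}$$

**Step 2: A midpoint inequality.** Let $v=(v_b)_b$ be a family such that each $1+v_b$ is a probability density on block $b$. Let $\Gamma(v)$ be the mean of $f-\mathbb Ef$ under the product of these densities, so that $\Gamma(0)=0$ and $|\Gamma|\le1$. The relative entropy of this product is

$$K(v)=\sum_b\mathbb E\varphi(v_b),\qquad\varphi(z)=(1+z)\log(1+z)-z .$$

Draw $x$ and $y$ independently from the product laws associated with $v$ and $v'$. After averaging over $T$, both $x^T$ and $y^T$ have the product law associated with $(v+v')/2$. Hence (8) gives

$$\Big|\Gamma(v)+\Gamma(v')-2\Gamma\Big(\frac{v+v'}2\Big)\Big|\le\delta\sqrt{a+K(v)+K(v')}.\tag{11}$$

**Step 3: Directions that can be extended.** From now on, $1+v_b$ is the density of $Q_b$, so $K(v)\le t$. The function $1+2v_b$ may be negative, so we cannot double $v$ itself. Instead, let $v_b^+,v_b^-$ be the positive and negative parts of $v_b$, and put

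$$\alpha_b=\mathbb Ev_b^+=\mathbb Ev_b^-,\qquad w_b^\pm=v_b^\pm-\alpha_b .$$

Then $v=w^+-w^-$. Each block has at most $2m/M$ elements, so $[m]$ contains at least $M/4$ disjoint sets of its size. Exchangeability and superadditivity give ${\rm KL}(Q_b)\le4t/M$. By Pinsker's inequality,

$$\alpha_b^2\le{\rm KL}(Q_b)/2\le2t/M .$$

Therefore $1+sw_b^\pm$ is a density whenever $0\le s\le s_0$, where $s_0=\sqrt{M/(2t)}\ge1$.

The ratio $\varphi(z)/z^2=\int_0^1\frac{1-u}{1+uz}\,du$ is decreasing on $[-1,\infty)$ and is at most one. It follows that $\varphi(sv_b^\pm)\le s^2\varphi(v_b)$ for $s\ge1$. Now let $1\le s\le s_0$. Where $w_b^\pm\ge0$, we have $\varphi(sw_b^\pm)\le\varphi(sv_b^\pm)$. Where $w_b^\pm<0$, we have $\varphi(sw_b^\pm)\le s^2\alpha_b^2$. Consequently

$$K(sw^\pm)\le s^2\sum_b\big({\rm KL}(Q_b)+\alpha_b^2\big)\le\tfrac32s^2t.\tag{12}$$

**Step 4: Doubling.** Let $w$ be either $w^+$ or $w^-$. Apply (11) to the pair $(sw,0)$, use (12), and divide by $s$. For $1\le s\le s_0$ this gives

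$$\Big|\frac{\Gamma(sw)}s-\frac{\Gamma(sw/2)}{s/2}\Big|\le\eta .$$

Let $J=\lfloor\log_2s_0\rfloor$, so that $J\le\log_2M$ and $2^{-J}\le2/s_0\le2\eta$. Telescoping over $s=1,2,\dots,2^J$ and using $|\Gamma|\le1$, we get

$$\max\{|\Gamma(w)|,\,2|\Gamma(w/2)|\}\le(J+3)\eta .$$

Finally, the midpoint of $v$ and $w^-$ is $w^+/2$, and $K(v)+K(w^-)\le\frac52t$. So (11) yields

$$|\Gamma(v)|\le\eta+|\Gamma(w^-)|+2|\Gamma(w^+/2)|\le(2J+7)\eta .$$

Together with (10), this proves (9). □

### Proof of Lemma 1

Write $f=\mathbb Ef+\sum_if_1(X_i)+\zeta$, where $\zeta$ collects the terms of degree at least two. Take an independent copy $(X_i')$, with corresponding remainder $\zeta'$, and set $Z=\sum_i(f_1(X_i)-f_1(X_i'))$. Since $f$ takes values in $[0,1]$, we have $|Z|\le1+|\zeta-\zeta'|$. Hence

$$\mathbb E(|Z|-1)_+^2\le2\,\mathbb E\zeta^2\le e^{-r}/2.\tag{13}$$

Let $Z_1,\dots,Z_r$ be the partial sums of $Z$ over $r$ disjoint groups of $\lfloor s/r\rfloor$ indices. They are i.i.d. and symmetric. For $j\le r$, the RV $Z-Z_1-\dots-Z_j$ is symmetric and independent of $Z_1,\dots,Z_j$. Therefore

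$$\tfrac12\,\mathbb P[Z_1\ge2/j]^j\le\mathbb P[Z\ge2]\le e^{-r}/2 .$$

For $2/r\le z\le2$, choose $j=\lceil2/z\rceil\le\min\{r,4/z\}$. This gives $\mathbb P[|Z_1|\ge z]\le2e^{-rz/4}$. The same bound is trivial for $z<2/r$. Integrating,

$$\mathbb E\min\{Z_1^2,4\}\le\int_0^\infty4ze^{-rz/4}\,dz=64/r^2 .$$

By Jensen's inequality and (13),

$$\mathbb E(Z_1^2-4)_+\le4\,\mathbb E(|Z_1|-1)_+^2\le4\,\mathbb E(|Z|-1)_+^2\le2e^{-r}\le2/r^2 .$$

Thus $\mathbb EZ_1^2\le66/r^2$. On the other hand, $\mathbb EZ_1^2=2\lfloor s/r\rfloor\sigma_1^2(f)/s\ge\sigma_1^2(f)/r$. □

### Proof of Lemma 2

Let $\mathcal W=(\mathcal F_3,\dots,\mathcal F_k)$, which is empty if $k=2$. For $x\in\mathcal X^m$, define $f_{\mathcal W}(x)=R(\mathtt A(x,\mathcal W),\mathscr P)$. This function is symmetric, and

$$L_1=f_{\mathcal W}(\mathcal F_2),\qquad L_2=f_{\mathcal W}(\mathcal F_1).$$

Fix $T\subseteq[m]$, and exchange the entries indexed by $T$ between the first two folds. Denote quantities computed after the exchange by primes. The exchange preserves the law of the sample. By symmetry of the rule, $L'=L$ and $H_j'=H_j$ for $j\ge3$. Hence

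$$H_1+H_2-H_1'-H_2'=k(\widehat R_{\rm CV}-L)-k(\widehat R_{\rm CV}'-L').$$

By Proposition 1, the exchange defect $D_T=L_1+L_2-L_1'-L_2'$ of $f_{\mathcal W}$ satisfies

$$\|D_T\|_\psi\le2k\varepsilon+C/\sqrt m\le Ck\varepsilon .$$

So there is a universal $C_0\ge1$ such that, with $\delta=C_0k\varepsilon$, we have $\mathbb E\exp(D_T^2/\delta^2)\le2$ for every $T$.

Choose $M=\lceil(k\varepsilon)^{-2}\rceil$. Then $\delta\ge M^{-1/2}$, and $M\le m$ because $(k\varepsilon)^{-2}\le m/k$. Let $T$ be random as in Section 4.1, and set

$$a(\mathcal W)=\log\mathbb E\big[\exp(D_T^2/\delta^2)\,\big|\,\mathcal W\big].$$

Markov's inequality gives $\mathbb P[a(\mathcal W)>t]\le2e^{-t}$. Applying Theorem 1 conditionally on $\mathcal W$, we find for $t\ge1$ that

$$\mathbb P\Big[|L_1-\mathbb E[L_1|\mathcal W]|>C\delta\log(2M)\sqrt{2t}\Big]\le4e^{-t}.$$

The same holds for $L_2$, which has the same conditional mean. Since $\log(2M)\le C\log(e/(k\varepsilon))$, the lemma follows. □

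### Proof of Lemma 3

The hypotheses give $1/m\le k\varepsilon^2<1$, so $m\ge2$. Put $N=n-m$. Let $\sigma_d^2$ be the Hoeffding variances of the risk, viewed as a function of $N$ training examples. Let $K_d$ be the size of the intersection of a uniformly random $d$-subset of $[N]$ with $[m]$. Its mean is $\mu_d=d/(k-1)$.

**Step 1: Reshuffling pairs of folds.** For $i\le\lfloor k/2\rfloor$, let $\Pi_i$ average a function of the sample over all permutations of the positions in folds $2i-1$ and $2i$. These operators are commuting orthogonal projections. The operator $\Pi_i$ fixes $L$ and every $H_j$ with $j\notin\{2i-1,2i\}$. Thus

$$Z_i:=({\rm Id}-\Pi_i)(H_{2i-1}+H_{2i})=k({\rm Id}-\Pi_i)(\widehat R_{\rm CV}-L).$$

We have $\Pi_iZ_i=0$ and $\Pi_jZ_i=Z_i$ for $j\ne i$, so the $Z_i$ are orthogonal. They have equal norms, and $\mathbb E[(\widehat R_{\rm CV}-L)Z_i]=\|Z_i\|_2^2/k$. Bessel's inequality gives $\lfloor k/2\rfloor\|Z_1\|_2^2\le k^2\varepsilon^2$, and hence $\|Z_1\|_2^2\le3k\varepsilon^2$. By Proposition 1,

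$$\|({\rm Id}-\Pi_1)(L_1+L_2)\|_2^2\le\big(\sqrt{3k}\,\varepsilon+m^{-1/2}\big)^2\le8k\varepsilon^2.\tag{14}$$

**Step 2: The nonlinear part.** Condition on $\mathcal W$, and let $f_{\mathcal W}$ be as in the previous proof. The RV $L_1+L_2$ has conditional variance $2\sum_{j\ge1}\sigma_j^2(f_{\mathcal W})$, and its projection under $\Pi_1$ is $2U_{2m}f_{\mathcal W}$. By (3), their conditional squared distance is

$$\sum_{j\ge1}\big(2-4\pi_j(m,2m)\big)\sigma_j^2(f_{\mathcal W})\ge\sum_{j\ge2}\sigma_j^2(f_{\mathcal W}).$$

Grouping the Hoeffding terms of the risk by the number of their variables outside $\mathcal W$ shows that $\mathbb E\sigma_j^2(f_{\mathcal W})=\sum_d\sigma_d^2\,\mathbb P[K_d=j]$. Therefore

$$\sum_d\sigma_d^2\,\mathbb P[K_d\ge2]\le8k\varepsilon^2,\qquad\tfrac12\|L_1-L_2\|_2^2=\sum_d\sigma_d^2\,\mathbb P[K_d\ge1].\tag{15}$$

Fix $d\ge2$ and write $(z)_j$ for the falling factorial. We have $\mathbb E(K_d)_j=(d)_j(m)_j/(N)_j$ for $j\le\min\{d,m\}$, and $\mathbb E(K_d)_j=0$ for larger $j$. Hence $\mathbb E(K_d)_2\ge\mu_d^2/4$ and $\mathbb E(K_d)_{j+1}\le\mu_d\,\mathbb E(K_d)_j$. The identity $((z)_2)^2=(z)_4+4(z)_3+2(z)_2$ and the Cauchy-Schwarz inequality now give

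$$\mathbb P[K_d\ge2]\ge\frac{\mathbb E(K_d)_2}{\mu_d^2+4\mu_d+2}\ge\frac{\min\{1,\mu_d\}^2}{28}.$$

It follows that

$$\sum_{d\ge2}\sigma_d^2\min\{1,\mu_d\}^2\le224\,k\varepsilon^2.\tag{16}$$

Since $\mathbb P[K_d\ge1]\le\min\{1,\mu_d\}$ and $\sum_{d\ge1}\sigma_d^2\le1/4$, another application of Cauchy-Schwarz to (15) and (16) gives

$$\tfrac12\|L_1-L_2\|_2^2\le\frac{\sigma_1^2}{k-1}+8\sqrt k\,\varepsilon.\tag{17}$$

**Step 3: The linear part.** For $d\ge2$ we have $\min\{1,\mu_d\}\ge2/k$. So (16) implies $\sum_{d\ge2}\sigma_d^2\le56k^3\varepsilon^2$. Let $r=\lfloor\log(1/(224k^3\varepsilon^2))\rfloor$. Then $r\le\log n\le N$ and $\Lambda\le\max\{r,0\}+7$.

If $r\ge1$, Lemma 1 gives $\mathbb V[L_1]\le66/r+e^{-r}/4\le C/\Lambda$. If $r\le0$, the bound $\mathbb V[L_1]\le C/\Lambda$ is trivial. Substituting $\sigma_1^2\le\mathbb V[L_1]$ into (17) completes the proof. □

### Proof of Theorem 2

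**Upper bounds.** Inequality (5) follows from (1), (4) and Lemma 2, since $m^{-1/2}\le k\varepsilon$. For (6), replace the $k-1$ training folds of $L_1$ by independent copies, one at a time. Each increment has the law of $L_1-L_2$. By Jensen's inequality,

$$\|L_1-\mathbb EL_1\|_\psi\le(k-1)\|L_1-L_2\|_\psi .$$

Now use $\|L-\mathbb EL\|_\psi\le2\|L-L_1\|_\psi+\|L_1-\mathbb EL_1\|_\psi$.

**A Gaussian model.** In the examples for this theorem and the next, $\mathcal H=[0,1]$ and $\ell(h,x)=h$. Then $H_j=L_j$ and $\beta_q=\|L-L_1\|_q$. A rule needs to be specified only on $n-m$ and on $n$ examples. When $\mathscr P$ is standard normal, set

$$u_j=n^{-1/2}\sum_{X_i\text{ outside }\mathcal F_j}X_i,\qquad u=\frac1k\sum_ju_j=\frac{k-1}{k\sqrt n}\sum_{i=1}^nX_i,\qquad Y_j=u_j-u .$$

Both $u$ and $u_j$ have variance at most one. The Gaussian vector $(Y_j)$ is independent of $u$. Its covariance is $1/k$ times the projection on vectors with zero sum. In particular, $1/(2k)\le\mathbb V[Y_j]\le1/k$.

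**The logarithm is necessary.** Let $\lambda=\sqrt k\,\varepsilon\le\sqrt\varepsilon$ and $J=\lfloor\log_2(1/\lambda)\rfloor$. Consider the lacunary sum

$$\phi(z)=\frac12+\frac\lambda4\sum_{i=0}^J2^i\sin(2^{-i}z)\in[0,1].$$

Define a symmetric rule by $L_j=\phi(u_j)$ and $L=\phi(u)$. Put $\rho=(\frac1k\sum_jY_j^2)^{1/2}$. Since $\sum_jY_j=0$, Taylor's formula applied to each term gives

$$|\widehat R_{\rm CV}-L|\le\frac\lambda4\sum_{i=0}^J\min\{2^{i+1},\,2^{-i-1}\rho^2\}\le\lambda\rho .$$

For $q\ge2$ we have $\|\rho\|_q\le\|Y_1\|_q\le\sqrt{q/k}$, so $\Delta_\psi\le\varepsilon$. By Cauchy-Schwarz and Gaussian integration by parts,

$$\beta_2\ge\frac{\mathbb E[Y_1(\phi(u+Y_1)-\phi(u))]}{\|Y_1\|_2}=\|Y_1\|_2\,\mathbb E\phi'(u_1)\ge\frac{\lambda(J+1)e^{-1/2}}{4\sqrt{2k}}\ge c\,\varepsilon\log\frac1\varepsilon .$$

**The factor $k$ is necessary.** Let $\varepsilon\le k^{-3/2}$ and $h=k\varepsilon\sqrt{\log k}\le1$. Let the instances be bits that equal one with probability $1/(nk)$. The rule returns $h$ if its input contains a one, and returns zero otherwise.

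At most one $L_j$ differs from $L$, and this requires the sample to contain a one. Hence $\Delta_q\le(h/k)k^{-1/q}$. Since $k^{-1/q}/\sqrt q\le(2e\log k)^{-1/2}$, we get $\Delta_\psi\le\varepsilon$. With probability at least $k^{-2}(1-1/k)\ge k^{-3}$, the sample contains a single one and it lies in $\mathcal F_1$. At $q=3\log k\ge2$ we therefore have $\beta_q\ge h/e$, so that $\beta_\psi\ge k\varepsilon/(e\sqrt3)$. □

### Proof of Theorem 3

**Upper bounds.** Both are trivial if $\sqrt k\,\varepsilon\ge1$. Otherwise, the first follows from (1), (4) and Lemma 3. For the second, note that

$$\mathbb V[L]^{1/2}\le\mathbb V[\bar L]^{1/2}+\|L-\bar L\|_2\le\mathbb V[L_1]^{1/2}+2\sqrt k\,\varepsilon,$$

and that $k\varepsilon^2\le\min\{1,k^3\varepsilon^2\}\le C/\Lambda$.

**Optimality.** Use the Gaussian model above. Let $\theta$ be the $8$-periodic function with $\theta(0)=0$ whose derivative is continuous, equals $1$ on $[-1,1]$, equals $-1$ on $[3,5]$, and is affine on $[1,3]$ and $[5,7]$. Then $|\theta|\le3/2$, and $\theta'$ is $1$-Lipschitz and bounded by one. For $0<\omega\le\sqrt k$, define a symmetric rule by

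$$\phi(z)=\tfrac12+\tfrac13\theta(\omega z),\qquad L_j=\phi(u_j),\qquad L=\mathbb E[\phi(u_1)\,|\,u].$$

Conditionally on $u$, apply the Gaussian Poincaré inequality $\mathbb V[F(Y)]\le\mathbb E\langle\nabla F,\Sigma\nabla F\rangle$, where $\Sigma$ is the covariance of $Y=(Y_j)$. Because $\Sigma$ annihilates constant vectors and has norm $1/k$, this gives

$$\Delta_2^2\le k^{-2}\,\mathbb E(\phi'(u_1)-\phi'(u))^2 .$$

The difference of derivatives is at most $\omega^2|Y_1|/3$ in absolute value. It vanishes unless $\max\{|u|,|u_1|\}>1/\omega$, an event of probability at most $4e^{-1/(2\omega^2)}$. By Cauchy-Schwarz,

$$\Delta_2^2\le k^{-3}\omega^4e^{-1/(4\omega^2)}.\tag{18}$$

Next, with $Y_1'$ an independent copy of $Y_1$,

$$\beta_2^2=\tfrac12\,\mathbb E\big(\phi(u+Y_1)-\phi(u+Y_1')\big)^2 .$$

Since $\omega u$ has a symmetric unimodal density, it lies within $1/2$ of $8\mathbb Z$ with probability at least $1/15$. If also $|Y_1|,|Y_1'|\le1/(2\sqrt k)$, the difference above equals $\omega(Y_1-Y_1')/3$. Hence $\beta_2^2\ge c\,\omega^2/k$.

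If $\omega\le1$, then $\mathbb E\theta'(\omega u_1)\ge2\,\mathbb P[|u_1|\le1]-1\ge1/3$. Gaussian integration by parts then gives

$$\mathbb V[L]\ge\frac{{\rm Cov}(L,u)^2}{\mathbb V[u]}=\mathbb V[u]\,(\mathbb E\phi'(u_1))^2\ge c\,\omega^2 .$$

It remains to choose $\omega$. If $k^3\varepsilon^2<1$, take $\omega^2=1/(4\Lambda)$, and note that $\sqrt k\,\varepsilon\le C/(k\Lambda)$. If $k^3\varepsilon^2\ge1$, take $\omega^2=\min\{k,k^{3/2}\varepsilon\}$ for the stability bound and $\omega=1$ for the variance bound, and note that $1/(k\Lambda)\le\min\{1,\sqrt k\,\varepsilon\}$. In each case (18) gives $\Delta_2\le\varepsilon$, and the lower bounds match (7). □

### Proof of Theorem 4

Let $g_s$ be the risk as a function of $s$ training examples, and define $e_s=g_s-U_sg_{s-m_s}$. At sample size $s$, the function $e_s$ is the average of $L-\bar L$ over all permutations of the sample. So, in each of our norms,

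$$\|e_s\|_*\le\Delta_*+O(m_s^{-1/2}),\tag{19}$$

where $\Delta_*$ is taken at sample size $s$. Put $n_0=n$ and $n_{j+1}=n_j-m_{n_j}$. Since $k_s$ is nondecreasing and $m_s\ge s/(2k_s)$ whenever $m_s\ge1$,

$$n_j/2\le n_{j+1}\le n_je^{-1/(2k_n)}.\tag{20}$$

**Part (a).** By Proposition 1, the last two conditions are both equivalent to $\|L-L_1\|_2\to0$, and they imply the first. Suppose that $\Delta_2\to0$, so that $\|e_s\|_2\to0$ by (19). Fix an integer $r\ge1$ and let $f=U_{n_1}g_{n_{r+1}}$. Iterating the definition of $e_s$ gives

$$\|g_{n_1}-f\|_2\le\sum_{j=1}^r\|e_{n_j}\|_2\longrightarrow0\qquad(n\to\infty).$$

A union bound gives $1-\pi_d(n_1,n)\le dm_n/n\le d/k_n$. By (3) and (20),

$$\|f-U_nf\|_2^2=\sum_{d\ge1}\big(1-\pi_d(n_1,n)\big)\,\pi_d(n_{r+1},n_1)\,\sigma_d^2(g_{n_{r+1}})\le\sup_{d\ge1}\frac d{k_n}e^{-rd/(2k_n)}\le\frac1r .$$

Now $g_n-g_{n_1}=e_n+(U_n-{\rm Id})g_{n_1}$, and $U_n-{\rm Id}$ is a contraction in $L_2$. Therefore $\limsup_n\|L-L_1\|_2\le r^{-1/2}$. Let $r\to\infty$.

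**Part (b).** Sufficiency follows from (2). For necessity, let $f$ be a centered symmetric function of $s\le n$ variables. Following Hoeffding [1963], $U_nf$ is an average, over permutations, of means of $\lfloor n/s\rfloor$ independent copies of $f$. The Marcinkiewicz-Zygmund inequality, or its sub-Gaussian analogue when $*=\psi$, gives

$$\|U_nf\|_*\le C_*\sqrt{s/n}\,\|f\|_*,$$

where $C_*$ depends only on the norm. Let $J$ be the first index with $n_J<k$. Then $g_n=U_ng_{n_J}+\sum_{j<J}U_ne_{n_j}$. Centering each term,

$$\|g_n-\mathbb Eg_n\|_*\le2C_*\Big(\sqrt{k/n}+\sum_{j<J}\sqrt{n_j/n}\,\|e_{n_j}\|_*\Big).\tag{21}$$

If $\Delta_*=O(n^{-a})$, then $\|e_s\|_*=O(s^{-a})$ by (19). The $n_j$ decrease geometrically and $a<1/2$, so the right side of (21) is $O(n^{-a})$. Also $|\mathbb Eg_n-\mathbb Eg_{n_1}|=|\mathbb Ee_n|=O(n^{-a})$. Applying (21) at sizes $n$ and $n_1$ gives $\|L-L_1\|_*=O(n^{-a})$, and (1) gives the claim. The $o(1)$ version follows in the same way, using dominated convergence in (21).

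**Part (c).** Let $\mathcal X=\mathcal H=\{-1,1\}$ and $\mathbb EX_1=1/2$. Let $\mathtt A$ return the product of its examples. Define $b>0$ by $2^{-m}+\frac34\,b\,2^{1-m}=1$, put $\kappa=1/(2+3b)$, and set

$$\ell(h,x)=\tfrac12+\kappa h\big(1+b(x-\tfrac12)\big)\in[0,1].$$

The risk of $h$ is $\frac12+\kappa h$. Let $\chi$ be the product of the whole sample. Let $\chi_j$ and $\bar X_j$ be the product and the mean of fold $j$. The hypothesis trained without this fold is $\chi\chi_j$, so

$$\widehat R_{\rm CV}-L=\frac{\kappa\chi}k\sum_{j=1}^k(\xi_j-1),\qquad\xi_j=\chi_j\big(1+b(\bar X_j-\tfrac12)\big).$$

The $\xi_j$ are i.i.d. and bounded, and they have mean one by the choice of $b$. As $k=\lfloor n/m\rfloor$, Hoeffding's inequality gives $\Delta_\psi=O(n^{-1/2})$. However, for every $n$, we have $|L-L_1|=2\kappa$ with probability $(1-2^{-m})/2$. □
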